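# Optimal Neumann control for the sine-Gordon string: Small targets, pointwise tracking terms and the loss of the turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string governed by the sine-Gordon equation, clamped at $x=0$ and driven by a Neumann control at $x=1$. The string is steered between two given states in time $T$, while its slopes at $x=1$ and at a sensor point $\xi\in[0,1/2]$ track a constant $\sigma$ in the least squares sense. For small $\sigma\neq0$ we determine, up to a constant factor, the targets for which the turnpike property holds. The threshold is $\beta(\xi)=\inf q|q\xi-p|$, where $p$ and $q$ run over the odd positive integers.

Below the threshold, an integral turnpike estimate holds for all data, and it improves to an exponential one for boundary tracking ($\xi=0$). Above it, the turnpike property fails even if the motion starts and ends at the optimal steady state. Since $\beta$ vanishes almost everywhere, this happens for almost every sensor position and for arbitrarily small targets. More is true for almost every $\xi$ and all $\sigma\ne0$ that are small enough in terms of $\xi$: the fraction of time that optimal states spend in any fixed bounded subset of the energy space tends to zero as $T\to\infty$.

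## 1. Introduction

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay near the best steady state for most of the time. Gugat, Trélat and Zuazua [1] proved this by explicit formulas for the linear string with a Neumann control at one end and a tracking term for the slope at the other. In their conclusion they expect the phenomenon to be generic for controllable wave equations. For semilinear equations they expect it at least near an optimal steady state. We investigate how far this is true.

The known nonlinear results support this expectation. Local turnpike theorems are proved in [2] in finite dimension and in [3] in Hilbert spaces, the latter under exponential stabilizability and detectability. For semilinear heat equations with small targets, global minimizers have the turnpike property [4]. For wave equations with a Lipschitz nonlinearity and distributed control, this is shown in [5] when the state is tracked and the target is itself a steady state.

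Weakly observable or weakly controllable problems have been studied in the linear-quadratic case, where averaged [6] and polynomial [7] turnpike estimates survive. Pointwise sensors for finitely many modes are treated in [8]. It is also known that periodic regimes can outperform steady ones in nonlinear problems, see [9] and [10, Section 3.4]. We know of no earlier example of an exactly controllable wave equation for which the turnpike property fails for all small nonzero targets.

We consider the system
$$
\begin{aligned}
&y_{tt}-y_{xx}+\sin y=0,\qquad 0<x<1,\\
&y(t,0)=0,\qquad y_x(t,1)=\sigma+u(t).
\end{aligned}\tag{1}
$$
We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\mathbf y=(y,y_t)$. The energy space is $\mathcal H=\{(y_0,y_1)\in H^1\times L^2:\ y_0(0)=0\}$, with squared norm $\|y_0'\|^2+\|y_1\|^2$.

Fix $\lambda\in(0,1)$. Given $\xi\in[0,1/2]$, $\sigma\in\mathbb R$, $T\ge4$ and $\mathbf y^0,\mathbf y^1\in\mathcal H$, the problem $\mathbf{(OCP)}^T$ is to minimize
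$$
J^T(u)=\int_0^T\Big((1-\lambda)\big(y_x(t,\xi)-\sigma\big)^2+\lambda u(t)^2\Big)dt\tag{2}
$$
over $u\in L^2(0,T)$, subject to (1), $\mathbf y(0)=\mathbf y^0$ and $\mathbf y(T)=\mathbf y^1$. For $\xi=0$, this is the functional of [1, Remark 4].

For $\xi=0$ and small $\sigma$, we confirm the expectation of [1], and we do so for all data. But almost every displacement of the sensor, however small, destroys the turnpike. The reason is that the control can maintain a fast standing wave of amplitude of order one which is almost invisible in (2), and which averages the term $\sin y$ to zero.

Averaging a nonlinearity by a fast signal is the classical idea of dither [11]. The standing waves that we use are separable solutions known from Josephson junctions [12]. The role of Diophantine approximation for linear strings is well known, see [13, 14].

Section 2 introduces the arithmetic quantity that governs the problem. The results are stated in Section 3 and proved in Section 4.

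## 2. A preliminary remark

Throughout, $q$ denotes an odd positive integer, and we set
$$
\omega_q=\frac{q\pi}2,\qquad \beta_q=q\operatorname{dist}(q\xi,2\mathbb Z+1),\qquad \beta=\beta(\xi)=\inf_q\beta_q .
$$
The mode $\sin\omega_qx$ has slope zero at $x=1$. Its slope at the sensor is comparable to $\beta_q$, since
$$
\beta_q\le q|\cos\omega_q\xi|\le\tfrac\pi2\beta_q.\tag{3}
$$

Functions on $(0,1)$ will be extended to $\mathbb R$ so as to be odd about $0$ and even about $1$. They are then $2$-antiperiodic. For any function $f$ on $\mathbb R$, let
$$
\mathcal Df(x)=f(x+\xi)+f(x-\xi).
$$
If $f$ is odd, then $\mathcal Df(x)=f(\xi+x)-f(\xi-x)$ measures the lack of symmetry about the sensor. The operator $\mathcal D$ multiplies $\sin\omega_qx$ by $2\cos\omega_q\xi$. Hence, by (3),
$$
\|(\mathcal Df)'\|\ge\pi\beta\|f\|\qquad\text{for } f\in H^1(0,1),\ f(0)=0.\tag{4}
$$

We have $\beta>0$ if $\xi$ is badly approximable. Call $\xi$ *of even type* if it is an irreducible fraction $m/n$ with $m$ or $n$ even, for instance $\xi=0$. Then $\beta_q\ge q/n$, so again $\beta>0$.

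On the other hand, $\beta(\xi)=0$ for almost every $\xi$. Indeed, by ergodicity of the Gauss map, the continued fraction of almost every $\xi$ contains the block $(L,L,L)$ for every odd $L$. The three convergents that precede these partial quotients represent the three nonzero classes of $(\mathbb Z/2\mathbb Z)^2$. One of them therefore has odd numerator and denominator, which gives $\beta<1/L$.

By the Borel–Cantelli lemma, almost every $\xi$ also satisfies
$$
\inf_{j\ge1}j^{9/8}|j\xi|_{\mathbb Z}>0,\qquad\text{where } |s|_{\mathbb Z}=\operatorname{dist}(s,\mathbb Z).\tag{5}
$$
The number $\xi=1/e$ has both properties. This follows from the expansion $e=[2;1,2,1,1,4,1,1,6,\dots]$, in which the even partial quotients are preceded by the odd/odd convergents $3/1,\ 19/7,\ 193/71,\dots$

## 3. The main results

### 3.1 The threshold

The problem $\mathbf{(OCP)}^T$ has a solution (Section 4.1). We denote by $V(T)$ its value and by $(u^T,y^T)$ any optimal pair. For small $\sigma\neq0$, the integrand of (2) has a unique minimizer $(\bar u,\bar y)$ among all steady states, and its minimum $\bar J$ is comparable to $\sigma^2$ (Lemma 2). We set
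$$
\bar{\mathbf y}=(\bar y,0),\qquad \mathcal E=\|\mathbf y^0-\bar{\mathbf y}\|_{\mathcal H}^2+\|\mathbf y^1-\bar{\mathbf y}\|_{\mathcal H}^2 .
$$

**Theorem 1.** *There are positive constants $\sigma_0,c_1,c_2,c_3,C$, depending only on $\lambda$, such that the following holds for all $\xi\in[0,1/2]$, $0<|\sigma|\le\sigma_0$ and $\mathbf y^0,\mathbf y^1\in\mathcal H$.*

*1. If $|\sigma|\le c_1\beta(\xi)$, then for every $T\ge4$,*
$$
\int_0^T\Big(|u^T-\bar u|^2+|y^T_x(t,\xi)-\bar y'(\xi)|^2+\beta^2\|y^T(t)-\bar y\|^2\Big)dt\le C\mathcal E.\tag{6}
$$
*If in addition $\xi$ is of even type, there are $C',\nu>0$, depending only on $\lambda$ and $\xi$, such that*
$$
\|\mathbf y^T(t)-\bar{\mathbf y}\|_{\mathcal H}^2\le C'\mathcal E\big(e^{-\nu t}+e^{-\nu(T-t)}\big),\qquad 0\le t\le T.\tag{7}
$$

*2. If $|\sigma|\ge c_2\beta(\xi)$, then*
$$
\limsup_{T\to\infty}\frac{V(T)}T\le\frac{\bar J}2,\qquad
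\liminf_{T\to\infty}\frac1T\int_0^T\|y^T(t)-\bar y\|^2dt\ge c_3.\tag{8}
$$
*Moreover, if $\mathbf y^0=\mathbf y^1=\bar{\mathbf y}$ and $T$ is large, the constant control $\bar u$ is not even a local minimizer of $\mathbf{(OCP)}^T$ for the $L^2(0,T)$ topology.*

Thus the integral turnpike property holds for all sufficiently small targets if and only if $\beta(\xi)>0$.

**Remark 1.** The constant $c_3$ does not depend on $\sigma$. When $\beta=0$, an arbitrarily small target produces a response of order one. No other steady state takes the place of $\bar y$. By (8), the running cost is at most $3\bar J/4$ during asymptotically at least a third of the time, whereas it is at least $\bar J$ at every steady state.

**Remark 2.** The failure is a nonlinear effect. If $\sin y$ is deleted from (1), then $\sigma x$ is a steady state of zero cost, and $V(T)$ is bounded for every $\xi$.

### 3.2 Escape from bounded sets

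One might expect a periodic orbit, or some other bounded set, to serve as the turnpike in the second case. Generically this does not happen.

**Theorem 2.** *Let $\xi\in[0,1/2]$ satisfy $\beta(\xi)=0$, and let $\mathbf y^0,\mathbf y^1\in\mathcal H$. Then $V(T)/T\to0$ as $T\to\infty$, for every $\sigma\in\mathbb R$.*

*If $\xi$ also satisfies (5), there is $\sigma_1>0$, depending only on $\xi$, such that for $0<|\sigma|\le\sigma_1$ and every $R>0$,*
$$
\lim_{T\to\infty}\frac1T\operatorname{meas}\big\{t\in[0,T]:\ \|\mathbf y^T(t)\|_{\mathcal H}\le R\big\}=0.\tag{9}
$$

Both assumptions hold for almost every $\xi$, and for $\xi=1/e$.

## 4. Proofs

In Sections 4.1 to 4.4, the positive constants $c,C$ and those implied by $O(\cdot)$ depend at most on $\lambda$, unless stated otherwise. We decrease $\sigma_0$ when needed.

### 4.1 Well-posedness and controllability

In this subsection $\bar y$ is any steady state. The function $z=y-\bar y$ solves
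$$
z_{xx}-z_{tt}=\sin(\bar y+z)-\sin\bar y,\qquad z(t,0)=0.\tag{10}
$$
The right-hand side is $1$-Lipschitz in $z$ and vanishes for $z=0$. By d'Alembert's formula and Gronwall's lemma, the problem is well posed in $\mathcal H$ in both time directions. On an interval $I\ni t_0$ of length at most $6$,
$$
\sup_{t\in I}\|\mathbf z(t)\|_{\mathcal H}+\sup_{x\in[0,1]}\|z_x(\cdot,x)\|_{L^2(I)}\le C\big(\|\mathbf z(t_0)\|_{\mathcal H}+\|z_x(\cdot,1)\|_{L^2(I)}\big).\tag{11}
$$
If data and controls converge weakly, the states converge uniformly, by the Arzelà–Ascoli theorem and uniqueness. Then $\mathbf y(t)$ and $y_x(\cdot,\xi)$ converge weakly, so the cost is weakly lower semicontinuous.

We also solve the equation sidewise, as in [15, 16]. Let $\Delta(t,x)=\{(s,\eta):0<\eta<x,\ |s-t|<x-\eta\}$. If $d_{xx}-d_{tt}=f$, $d(t,0)=0$ and $d_x(t,0)=a(t)$, then
$$
\begin{aligned}
d(t,x)&=\frac12\int_{t-x}^{t+x}a+\frac12\iint_{\Delta(t,x)}f,\\
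(d_x\pm d_t)(t,x)&=a(t\pm x)+\int_0^xf(t\pm(x-\eta),\eta)\,d\eta .
\end{aligned}\tag{12}
$$
Suppose that $|f|\le|d|+|f_0|$. Gronwall's lemma in $x$ bounds $d$ uniformly on $\Delta(t,1)$, and the second formula then gives
$$
\|d_x(t)\|+\|d_t(t)\|\le C\big(\|a\|_{L^2(t-1,t+1)}+\|f_0\|_{L^2(\Delta(t,1))}\big).\tag{13}
$$
If $f=N(t,x,d)$, with $N$ continuous and $1$-Lipschitz in $d$, iteration of (12) gives a unique solution on $\mathbb R\times[0,1]$ for each $a\in L^2_{\rm loc}$. We call it the *sidewise solution with datum $a$*. Its values on $\Delta(t,x)$ involve $a$ only on $(t-x,t+x)$.

**Lemma 1.** *Any $\mathbf y^0\in\mathcal H$ can be steered to $(\bar y,0)$ in time $2$, and conversely, in such a way that the left-hand side of (11) is at most $C\|\mathbf y^0-(\bar y,0)\|_{\mathcal H}$.*

**Proof.** Let $\tilde z$ solve (10) on $[-1,1]$ with $\tilde z_x(t,1)=0$ and state $\mathbf y^0-(\bar y,0)$ at $t=0$. Let $z$ be the sidewise solution of (10) with datum $\tilde z_x(t,0)\mathbf 1_{(-1,1)}(t)$. Then $z=\tilde z$ on $\Delta(0,1)$, and $z=0$ for $t\ge1+x$. So $z$ performs the transfer on $[0,2]$. The bound follows from (11)–(13), and the converse from time reversal. $\square$

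Hence $\mathbf{(OCP)}^T$ is feasible for $T\ge4$, and the direct method yields a minimizer.

### 4.2 The static problem

**Lemma 2.** *For $0<|\sigma|\le\sigma_0$, the optimal steady state $\bar y$ is unique, $\|\bar y\|_{C^1}\le C|\sigma|$, and $c\sigma^2\le\bar J\le\sigma^2$. Set $A=2(1-\lambda)(\bar y'(\xi)-\sigma)$ and $B=2\lambda\bar u$. There is a function $p$, smooth except for a jump at $\xi$ and satisfying $|p|+|p'|\le C|\sigma|$ elsewhere, such that*
$$
Af'(\xi)+Bf'(1)=\int_0^1p\,(f''-f\cos\bar y)\,dx\qquad\text{for } f\in H^2,\ f(0)=0,\tag{14}
$$
*and*
$$
\int_0^1p\sin\bar y\,dx\ge c\sigma^2.\tag{15}
$$

**Proof.** The steady states are the solutions $y_\alpha$ of $y''=\sin y$, $y(0)=0$, $y'(0)=\alpha$. Let $j(\alpha)$ be their cost. Since $(y_\alpha')^2=\alpha^2+2(1-\cos y_\alpha)$, we have $j(\alpha)>\sigma^2=j(0)$ for $|\alpha|>2|\sigma|$.

The map $\alpha\mapsto y_\alpha\in C^1$ is smooth and odd, with derivative $\sinh x$ at $0$. Thus $j''>0$ on $[-2|\sigma|,2|\sigma|]$, and the minimizer $\alpha$ is unique. With $\varphi=\partial_\alpha y_\alpha$, it satisfies
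$$
A\varphi'(\xi)+B\varphi'(1)=0.\tag{16}
$$
Put $S=(1-\lambda)\cosh^2\xi+\lambda\cosh^21$. Since $\varphi'=\cosh x+O(\sigma^2)$, we find
$$
\alpha=\sigma\frac{(1-\lambda)\cosh\xi+\lambda\cosh1}{S}+O(|\sigma|^3),
$$
$$
B=2\sigma\frac{\lambda(1-\lambda)\cosh\xi\,(\cosh1-\cosh\xi)}{S}+O(|\sigma|^3).
$$
Hence $\alpha B\ge c\sigma^2$ and $\bar J\ge B^2/(4\lambda)\ge c\sigma^2$.

Solve $p''=p\cos\bar y$ from right to left, with $p(1)=B$, $p'(1)=0$, $p(\xi^-)-p(\xi^+)=A$, and $p'$ continuous at $\xi$. Integration by parts gives (14) up to a term $p(0)f'(0)$, where $p(0)$ means $p(0^-)$ if $\xi=0$. Taking $f=\varphi$ and using (16), we see that $p(0)=0$.

Finally, $f=x\bar y'$ satisfies $f''-f\cos\bar y=2\sin\bar y$ and $f'=\alpha(\cosh x+x\sinh x)+O(|\sigma|^3)$. By (14) and (16),
$$
2\int_0^1p\sin\bar y\,dx=\alpha B\cosh1\,(\tanh1-\xi\tanh\xi)+O(\sigma^4),
$$
which proves (15). $\square$

### 4.3 Standing waves that cancel the nonlinearity

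**Proposition 1.** *For every $\sigma\in\mathbb R$ and every odd $q$, system (1) has a time-periodic $C^1$ solution with*
$$
|u(t)|\le C|\sigma|/q,\qquad |y_x(t,\xi)-\sigma|\le C(|\sigma|/q+\beta_q).
$$
*Consequently, for all data,*
$$
\limsup_{T\to\infty}V(T)/T\le C(\sigma^2/q^2+\beta_q^2).\tag{17}
$$

**Proof.** *Step 1: separable solutions.* For $b\in\mathbb R$, let $s_b$ solve $s''=bs-2s^3$, $s(0)=0$, $s'(0)=1$. Then $(s')^2=1+bs^2-s^4$. The first positive zero $K(b)$ of $s_b'$ is simple, so $K$ is smooth. The function $s_b$ is odd, even about $K(b)$, and $4K(b)$-periodic.

For $G(\tau,\theta)=s_{\tilde b}(\tau)s_b(\theta)$, substitution gives
$$
(1+G^2)(G_{\tau\tau}-G_{\theta\theta})-2G(G_\tau^2-G_\theta^2)=(\tilde b-b)G(1-G^2).
$$
This means that $U=4\arctan G$ solves
$$
U_{\tau\tau}-U_{\theta\theta}=(\tilde b-b)\sin U.\tag{18}
$$
For $\tilde b=b$, it is therefore the free wave $U=2\int_{\tau-\theta}^{\tau+\theta}s_b$. The function
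$$
E_b=(1+b^2/4)^{-1/2}\,(s_b^2-b/2-is_b')
$$
satisfies $|E_b|=1$ and $E_b'=2is_bE_b$. So, for $\tilde b=b$,
$$
e^{iU(\tau,\theta)}=E_b(\tau+\theta)\overline{E_b(\tau-\theta)}.\tag{19}
$$

*Step 2: choice of the amplitude.* The mean of $E_b$ is real and continuous in $b$, and it is positive for $b=0$. Let $b>0$. On $(0,K(b))$, the function $E_b$ stays in the lower half-plane, so $2\int_0^{K(b)}s_b\le\pi$. Also $b\le\max s_b^2\le b+1$, and
$$
K(b)\ge\int_0^{\sqrt b}\frac{ds}{\sqrt{1+bs^2}}=\frac{\operatorname{arsinh}b}{\sqrt b}.
$$
The mean of $s_b^2$ is thus at most $\frac\pi2\sqrt{b(b+1)}/\operatorname{arsinh}b$, which is less than $b/2$ for large $b$. We can therefore fix $b$ so that $E_b$ has mean zero.

*Step 3: the standing wave.* Set $\omega=qK(b)$, $\tilde b=b-\omega^{-2}$ and
$$
Y(t,x)=4\arctan\big(s_{\tilde b}(\omega t)s_b(\omega x)\big).
$$
By (18), $Y$ is a time-periodic solution of the sine-Gordon equation, with $Y(t,0)=0$. Since $s_b'$ vanishes at the odd multiples of $K(b)$,
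$$
Y_x(t,1)=0,\qquad |Y_x(t,\xi)|\le C\beta_q.\tag{20}
$$
The function $(b,\theta)\mapsto s_b(K(b)\theta)$ is smooth and $4$-periodic in $\theta$, and $K(\tilde b)=K(b)+O(\omega^{-2})$. Hence for each $t_0$ there is $\tau_0$ such that $s_{\tilde b}(\omega t)=s_b(\omega t+\tau_0)+O(1/q)$ for $|t-t_0|\le1$. For these $t$, (19) gives
$$
e^{iY}=E_b(\tau_0+\omega(t+x))\,\overline{E_b(\tau_0+\omega(t-x))}+O(1/q).
$$
Along a characteristic, one factor is constant and the other oscillates with mean zero. Thus the integral of $e^{iY}$ over any characteristic segment in $0\le x\le1$ is $O(1/q)$.

*Step 4: adding the target.* Let $\rho$ be the sidewise solution of
$$
\rho_{xx}-\rho_{tt}=\sin(Y+\rho)-\sin Y=\operatorname{Im}\big(e^{iY}(e^{i\rho}-1)\big)
$$
with constant datum $\sigma$. It is time-periodic by uniqueness, and (12) gives $\|\rho\|_{C^1}\le C|\sigma|$. Integrating by parts in the second formula of (12) and using Step 3, we obtain $|\rho_x-\sigma|\le C|\sigma|/q$. By (20), $y=Y+\rho$ is the required solution.

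Lemma 1 joins the data to this orbit in time $4$ at each end, at a cost bounded independently of $T$. This proves (17). $\square$

### 4.4 Proof of Theorem 1

Let $\bar y$ be the optimal steady state. For any trajectory, set
$$
z=y-\bar y,\qquad w=z_x(\cdot,\xi),\qquad v=z_x(\cdot,1)=u-\bar u,\qquad d=\mathcal Dz .
$$
The next lemma is a nonlinear observability estimate. It uses the invariance of the equation under reflections, and requires no smallness of $z$.

**Lemma 3.** *For $1\le t\le T-1$,*
$$
\|d_x(t)\|^2+\|d_t(t)\|^2\le C\int_{t-1}^{t+1}\big(w^2+v^2+\sigma^2\|z\|^2\big)ds.\tag{21}
$$

**Proof.** Let $g=\sin(\bar y+z)-\sin\bar y-\sin z$, so that $|g|\le C|\sigma||z|$. On $-1<x<3$, the extension of $z$ satisfies $z_{xx}-z_{tt}=\sin z+g-2v\,\delta_{x=1}$. Hence, on $0<x<1$,
$$
d_{xx}-d_{tt}=\mathcal D(\sin z)+\mathcal Dg-2v\,\delta_{x=1-\xi},\qquad d(t,0)=0,\quad d_x(t,0)=2w.
$$
Since $z$ is odd,
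$$
|\mathcal D(\sin z)|=|\sin z(t,\xi+x)-\sin z(t,\xi-x)|\le|d|.\tag{22}
$$
The Dirac mass is removed by adding to $d$ the function $\int_{t-x'}^{t+x'}v$, where $x'=\max(x-1+\xi,0)$. Applying (13) to the sum gives (21). $\square$

#### 4.4.1 Estimates valid for every sensor position

We expand the cost around the steady state and apply (14) to $z(t)$. This gives
$$
\tilde J:=J^T(u)-T\bar J-\Big[\int_0^1pz_t\,dx\Big]_0^T=\int_0^T\big((1-\lambda)w^2+\lambda v^2+\mathcal R\big)dt,\tag{23}
$$
where
$$
\mathcal R=\int_0^1p\,\big[\sin\bar y\,(\cos z-1)+\cos\bar y\,(\sin z-z)\big]dx .
$$
For solutions of finite energy, (23) follows by density, regarding (10) as a linear equation with an $L^2$ source. This is the usual rotated cost of dissipativity theory, see [10]. The boundary term is the same for all admissible controls.

We claim that
$$
|\mathcal R|\le C\sigma^2\|z\|^2+C|\sigma|\,\|z\|\,\|d_x\|.\tag{24}
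$$
Put $H=\sin z-z$. Since $|H|\le z^2$ and $|\cos z-1|\le z^2$, it suffices to estimate $\int pH$. Formula (14) with $f=\sin\omega_qx$ yields
$$
(\omega_q^2+1)\int_0^1p\sin\omega_qx\,dx=-A\omega_q\cos\omega_q\xi+O(|\sigma|^3).
$$
Expanding $H$ in the modes $\sin\omega_qx$, we get
$$
\Big|\int_0^1pH\,dx\Big|\le C|\sigma|\,\|\mathcal DH\|+C|\sigma|^3\|H\|_{L^1}.
$$
Because $|\cos s-1|\le|s|$, we have $|\mathcal DH|\le(|z(t,\xi+x)|+|z(t,\xi-x)|)\,|d|$. Since $\|d\|_{L^\infty}\le\|d_x\|$, the claim follows.

Now define
$$
\mathcal Q=\int_0^T(w^2+v^2),\qquad \mathcal Z=\int_0^T\|z\|^2,\qquad \mathcal P=\int_0^T(\|d_x\|^2+\|d_t\|^2).
$$
We integrate (21), and use (11) on $[0,1]$ and $[T-1,T]$. This gives $\mathcal P\le C(\mathcal E+\mathcal Q+\sigma^2\mathcal Z)$. Then (23), (24) and Young's inequality imply
$$
\tilde J\ge c\mathcal Q-C(\mathcal E+\sigma^2\mathcal Z).\tag{25}
$$
The trajectory that goes to $\bar{\mathbf y}$ by Lemma 1, waits there, and leaves at time $T-2$ has $\tilde J\le C\mathcal E$. Every optimal trajectory therefore satisfies
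$$
\mathcal Q+\mathcal P\le C(\mathcal E+\sigma^2\mathcal Z).\tag{26}
$$

#### 4.4.2 Case $|\sigma|\le c_1\beta$

By (4), $\pi^2\beta^2\mathcal Z\le\mathcal P$. If $c_1$ is small, the last term of (26) is absorbed. We get $\mathcal Q+\mathcal P\le C\mathcal E$, and hence (6).

Let $\xi=m/n$ be of even type. Then $|\cos\omega_q\xi|\ge1/n$, so
$$
\epsilon(t):=\|\mathbf z(t)\|_{\mathcal H}^2\le n^2(\|d_x(t)\|^2+\|d_t(t)\|^2).
$$
Set $\Phi(s)=\int_s^{T-s}(\epsilon+w^2+v^2)$ for $0\le s\le T/2-2$. The restriction of an optimal trajectory to $[s,T-s]$ is optimal for its own end states. The estimate just proved gives
$$
\Phi(s)\le Cn^2\big(\epsilon(s)+\epsilon(T-s)\big)\le-Cn^2\Phi'(s)\quad\text{a.e.}
$$
Thus $\Phi(s)\le Cn^2\mathcal Ee^{-\nu s}$ with $\nu=1/(Cn^2)$. For $2\le t\le T-2$, (21) gives $\epsilon(t)\le Cn^2\Phi(\min(t,T-t)-2)$. For the other values of $t$, (11) gives $\epsilon(t)\le C\mathcal E$. This proves (7).

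#### 4.4.3 Case $|\sigma|\ge c_2\beta$

Let $L$ be a large odd integer, depending only on $\lambda$, and set $c_2=2L^3$. There is an odd $q'$ with $\beta_{q'}\le2|\sigma|/c_2$. Since $\beta_{Lq'}\le L^2\beta_{q'}$, the integer $q=Lq'$ satisfies
$$
q\ge L,\qquad\beta_q\le|\sigma|/L.\tag{27}
$$
By (17) and Lemma 2, $\limsup V(T)/T\le C\sigma^2/L^2\le\bar J/2$ for large $L$. Inserting this in (25), we get
$$
C\sigma^2\liminf\mathcal Z/T\ge\bar J/2\ge c\sigma^2 .
$$
This proves (8).

For the last assertion we test the second variation at one frequency, in the spirit of [9]. Let $\Omega^2=\omega_q^2+1$, and let $z$ be the sidewise solution of (10) with datum $\varepsilon\omega_q\cos(\Omega t)\mathbf 1_{[1,T-1]}(t)$. Then $\mathbf z(0)=\mathbf z(T)=0$.

For fixed $q$, (12) gives $z=\varepsilon\zeta+O(\varepsilon^2)$ in $W^{1,\infty}$, where $\zeta$ is the corresponding sidewise solution of $\zeta_{xx}-\zeta_{tt}=\zeta\cos\bar y$. Both $\zeta$ and $\zeta_x$ are bounded independently of $T$. For $2\le t\le T-2$ we have $\zeta=\phi(x)\cos\Omega t$, where
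$$
\phi''+\omega_q^2\phi=(\cos\bar y-1)\phi,\qquad\phi(0)=0,\quad\phi'(0)=\omega_q .
$$
By (23), $\varepsilon^{-2}(J^T(u)-T\bar J)$ converges as $\varepsilon\to0$. Up to a term bounded in $T$, the limit is $T\mathcal B/2$, with
$$
\mathcal B=(1-\lambda)\phi'(\xi)^2+\lambda\phi'(1)^2-\frac12\int_0^1p\sin\bar y\;\phi^2dx .
$$
Variation of constants gives $\phi=\sin\omega_qx+O(\sigma^2)$ and $\phi'=\omega_q\cos\omega_qx+O(\sigma^2)$, uniformly in $q$. The function $p\sin\bar y$ has $BV$ norm $O(\sigma^2)$. Hence
$$
\mathcal B\le C\big(\beta_q^2+\sigma^4+\sigma^2/q\big)-\frac14\int_0^1p\sin\bar y\,dx .
$$
By (15) and (27), $\mathcal B<0$ if $L$ is large and $\sigma_0$ is small. For large $T$, there are therefore admissible controls arbitrarily close to $\bar u$ with $J^T(u)<T\bar J$. Theorem 1 is proved.

### 4.5 Proof of Theorem 2

If $\beta=0$, there are arbitrarily large odd $q$ with $\beta_q$ arbitrarily small, again because $\beta_{Lq'}\le L^2\beta_{q'}$. So (17) gives $V(T)/T\to0$. The rest of the theorem follows from the fact that no solution of finite energy tracks the target exactly.

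**Proposition 2.** *Let $\xi\in(0,1/2)$ satisfy (5). There is $\sigma_1>0$ such that, for $0<|\sigma|\le\sigma_1$, no finite energy solution of (1) on $[-3,3]$ satisfies $y_x(t,\xi)=y_x(t,1)=\sigma$ for almost every $t$.*

Assume this for the moment. Let $\eta$ be the infimum of the cost on $[-3,3]$ over all solutions with $\|\mathbf y(0)\|_{\mathcal H}\le R$. It is attained, by Section 4.1, so $\eta>0$. Integrating over the windows $[t-3,t+3]$, we obtain
$$
\eta\operatorname{meas}\{t\in[3,T-3]:\|\mathbf y^T(t)\|_{\mathcal H}\le R\}\le6V(T)=o(T),
$$
and (9) follows.

It remains to prove Proposition 2. From now on, constants depend only on $\xi$, and Sobolev norms are taken on $\mathbb T=\mathbb R/4\mathbb Z$.

**Lemma 4.** *Assume (5). Let $f\in H^1(\mathbb T)$ be real, let $G:\mathbb R\to\mathbb C$ be $1$-Lipschitz, and let $\mu$ be the mean of $G(f)$. Then*
$$
\|G(f)-\mu\|_{H^{-1/4}}\le C\|(\mathcal Df)'\|_{L^2}.
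$$

**Proof.** Let $1=N_0<N_1<\cdots$ be the denominators of the convergents of $\xi$, and let $\theta_n=|N_n\xi|_{\mathbb Z}$. We use the following standard facts [17]: $N_n$ grows at least geometrically, $\theta_n<1/N_{n+1}$, and $|j\xi|_{\mathbb Z}\ge\theta_n$ for $0<|j|<N_n$. Distinguishing the cases $|j|<N_n$ and $|j|\ge N_n$, we see that
$$
|jN_n\xi|_{\mathbb Z}\le\min\big(|j|\theta_n,\ N_n|j\xi|_{\mathbb Z}\big)\le|j|\,|j\xi|_{\mathbb Z}\le|j|\,|\cos(\pi j\xi/2)| .
$$
In the basis $e^{i\pi jx/2}$, this gives $\|f(\cdot+4N_n\xi)-f\|_{L^2}\le C\|(\mathcal Df)'\|_{L^2}$. The left-hand side does not increase when $f$ is replaced by $G(f)$. So the Fourier coefficients $\gamma_j$ of $G(f)$ satisfy
$$
\sum_j|jN_n\xi|_{\mathbb Z}^2|\gamma_j|^2\le C\|(\mathcal Df)'\|_{L^2}^2\qquad\text{for every } n.\tag{28}
$$
For $j\ne0$, let $n$ be the least index with $|j|\theta_n\le1/2$. Then $|jN_n\xi|_{\mathbb Z}=|j|\theta_n$ and $N_n\le2|j|$. By (5),
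$$
|j|^{-1/4}=|jN_n\xi|_{\mathbb Z}\,|j|^{-5/4}\theta_n^{-1}\le CN_n^{-1/8}|jN_n\xi|_{\mathbb Z}.
$$
Since $\sum N_n^{-1/4}<\infty$, the lemma follows from (28). $\square$

**Proof of Proposition 2.** Suppose that $y$ is such a solution, with $0<|\sigma|\le1$. We show that $\sin y$ is weakly close to $\mu^2y$ for some real $\mu\neq0$, and that this is incompatible with exact tracking.

In this proof, $z$ is the extension of $y-\sigma x$, and $\Lambda$ is the extension of the function $x$. Since $z_x(t,1)=0$, we have on $[-3,3]\times\mathbb R$
$$
z_{xx}-z_{tt}=\sin z+g,\qquad g=\sin(z+\sigma\Lambda)-\sin z .
$$
Let $F$ be the $2$-antiperiodic primitive of $\frac12(z_x+z_t)(0,\cdot)$. Then $z^0=F(t+x)-F(t-x)$ is the free wave with the same data as $z$ at $t=0$. The remainder $r=z-z^0$ has a continuous source bounded by $1$, so $|r_t\pm r_x|\le3$.

Set $h=e^{iF}$. Since $h(\cdot+2)=\bar h$, its mean $\mu$ is real, and $|\mu|\le1$. Define
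$$
k=h-\mu,\qquad M=\sup_{|I|\le4}\Big|\int_Ih\Big|>0,\qquad\delta=|\sigma|M,
$$
where $I$ runs over intervals.

*Step 1: approximate symmetry.* We have
$$
g=\operatorname{Im}\big[h(t+x)\bar h(t-x)\,e^{ir}(e^{i\sigma\Lambda}-1)\big].
$$
The factor $e^{ir}(e^{i\sigma\Lambda}-1)$ is $O(|\sigma|)$ in $W^{1,\infty}$. After an integration by parts, the integral of $g$ over any characteristic segment in $|t|\le3$ is therefore $O(\delta)$. The same holds for characteristic triangles, which are foliated by such segments.

The function $d=\mathcal Dz$ has zero Cauchy data on $x=0$. So (12), (22) and Gronwall's lemma give $|d|+|d_x|+|d_t|\le C\delta$ for $|t|\le2$ and $0\le x\le1$. By symmetry this holds for all $x$. Since $(\mathcal DF)'=\frac12(d_x+d_t)(0,\cdot)$ and $\mathcal DF$ is antiperiodic,
$$
\|\mathcal DF\|_{W^{1,\infty}}\le C\delta .
$$
Lemma 4 now yields
$$
\|k\|_{H^{-1/4}}\le C\delta,\qquad \|\sin z(t)\|_{H^{-1/4}}\le C\delta\quad(|t|\le2).\tag{29}
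$$
Indicator functions of arcs are uniformly bounded in $H^{1/4}$, so $M\le4|\mu|+C|\sigma|M$. For small $\sigma$ we conclude that
$$
\mu\ne0,\qquad\delta\le8|\sigma\mu|.\tag{30}
$$

*Step 2: two error terms.* The function $r$ solves $r_{tt}-r_{xx}=-\sin z-g$ with zero data. The contribution of $g$ is $O(\delta)$ in $W^{1,\infty}$ by Step 1, and that of $\sin z$ is controlled by (29). Hence, for $|t|\le2$,
$$
\|r(t)\|_{L^\infty}+\|r(t)\|_{H^{3/4}}+\|r_t(t)\|_{H^{-1/4}}\le C\delta.\tag{31}
$$

Next let $\ell=\sin F-\mu F$. Writing $F(\cdot+\xi)=\mathcal DF-F(\cdot-\xi)$ and expanding the sine, we find
$$
\mathcal D\ell=\mathcal DF\cdot\operatorname{Re}k(\cdot-\xi)+O(\delta^2)
$$
uniformly. Lipschitz functions are multipliers of $H^{-1/4}$, so $\|\mathcal D\ell\|_{H^{-1/4}}\le C\delta^2$. By (5), the symbol of $\mathcal D$ has modulus at least $c(1+|j|)^{-9/8}$. Thus
$$
\|\ell\|_{H^{-2}}\le C\delta^2.\tag{32}
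$$

*Step 3: a test function.* This step is a dual form of the relations between traces used for linear networks in [14]. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with integral $1$. Let $\Gamma$ solve
$$
\Gamma_{xx}-\Gamma_{tt}=\mu^2\Gamma,\qquad\Gamma(t,0)=\chi(t),\quad\Gamma_x(t,0)=0 .
$$
It is even in $x$ and supported in $|t|\le\frac12+|x|$, and $\int\Gamma(t,x)\,dt=\cosh\mu x$. Its derivatives are locally bounded, uniformly in $\mu$. For $0<x<1$, set
$$
\psi(t,x)=\tfrac12\big[\Gamma(t,1-x-\xi)+\operatorname{sign}(x-\xi)\,\Gamma(t,1-|x-\xi|)\big].
$$
This function vanishes for $|t|\ge3/2$, and it solves the same equation as $\Gamma$ for $x\ne\xi$. It satisfies $\psi(t,0)=0$, $\psi_x(t,1)=0$ and $\psi(t,1)=\Gamma(t,\xi)$. Across $x=\xi$, the derivative $\psi_x$ is continuous and $\psi$ jumps by $\Gamma(t,1)$. Green's formula gives
$$
\begin{aligned}
\mathcal I:=\iint\psi\,(\sin y-\mu^2y)&=\int\big(\Gamma(t,\xi)y_x(t,1)-\Gamma(t,1)y_x(t,\xi)\big)dt\\
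&=\sigma(\cosh\mu\xi-\cosh\mu).
\end{aligned}
$$
Since $\xi\le1/2$,
$$
|\mathcal I|\ge\tfrac38|\sigma|\mu^2.\tag{33}
$$

*Step 4: an upper bound for $\mathcal I$.* We extend $\psi$ by zero, regard it as a function on $\mathbb T^2$, and put $\Psi=\psi e^{i\sigma x}$. For a function $f$ on $\mathbb T$, write $f_\pm=f(t\pm x)$. By (31),
$$
\sin y=\operatorname{Im}\big[e^{i\sigma x}e^{iz^0}(1+ir)\big]+O(\delta^2),
$$
and
$$
e^{iz^0}(1+ir)=\mu^2(1+ir)+\mu(k_++\bar k_-)+k_+\bar k_-+i(e^{iz^0}-\mu^2)r .
$$
We compute the contribution of each of these four terms to $\iint\psi\sin y$.

The first term contributes $\mu^2\iint\psi\,(\sigma x+r)+O(\sigma^2\mu^2)$.

For the second term, recall that $\psi$ is smooth in $t$. Integrating first in $t$ and using (29), we may replace $e^{i\sigma x}$ by $1$, with an error $O(|\sigma\mu|\delta)$. Moreover, $\operatorname{Im}(k_++\bar k_-)=\mu z^0+\ell_+-\ell_-$. By (32), the contribution is
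$$
\mu^2\iint\psi z^0+O(|\sigma\mu|\delta+\delta^2).
$$

For the third term, note that $\Psi$ is smooth in $t$ and piecewise smooth in $x$. Its Fourier coefficient of index $(m,n)$ is thus $O((1+|m|)^{-3}(1+|n|)^{-1})$. The product of the modes $j$ of $k_+$ and $l$ of $k_-$, the latter conjugated, has index $(j-l,j+l)$. Since $(1+|j-l|)(1+|j+l|)\ge|jl|^{1/2}$, the contribution is at most
$$
C\sum_{j,l\ne0}\frac{|\hat k_j|\,|\hat k_l|}{|jl|^{1/2}(1+|j-l|)^2}\le C\|k\|_{H^{-1/2}}^2\le C\delta^2 .
$$

For the fourth term, we use $e^{iz^0}=h_+\bar h_-$ and $\sum|\hat h_j|^2=1$ to obtain
$$
\|e^{iz^0}-\mu^2\|_{H^{-1/4}(\mathbb T^2)}^2\le C\sum_{(j,l)\ne(0,0)}\frac{|\hat h_j|^2|\hat h_l|^2}{(j^2+l^2)^{1/4}}\le C\|k\|_{H^{-1/4}}^2\le C\delta^2 .
$$
By (31), after a smooth cutoff in time, $r$ is $O(\delta)$ in $L^2_tH^{3/4}_x\cap H^1_tH^{-1/4}_x\subset H^{3/4}(\mathbb T^2)$. Multiplication by the indicator function of a strip is bounded on $H^s$ for $0\le s<1/2$, see [18, Chapter 1]. Hence $\|\Psi r\|_{H^{1/4}(\mathbb T^2)}\le C\delta$, and the fourth contribution is $O(\delta^2)$.

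We add the four contributions, recalling that $y=\sigma x+z^0+r$. By (30), we get $|\mathcal I|\le C\sigma^2\mu^2$. Since $\sigma\mu\ne0$, this contradicts (33) for small $|\sigma|$. $\square$

Theorem 2 is proved.

## 5. Conclusion

The turnpike property of [1] extends to the sine-Gordon string with boundary tracking, for small targets and arbitrary data. It is not stable under a displacement of the sensor. Among small targets, it holds up to a size comparable to $\beta(\xi)$ and fails beyond it, and $\beta(\xi)$ is zero almost everywhere. Exact controllability, a nontrivial tracking term, a unique nondegenerate static optimum and a small target are thus not enough to keep optimal states in a bounded set.

Some questions remain open. We have located the threshold only up to the ratio $c_2/c_1$. Theorem 2 gives no rate for the growth of the energy, and we do not know whether (5) can be dropped. Finally, in several dimensions, whispering gallery modes can be almost invisible to a boundary tracking term. It would be interesting to know whether they can play the role of the standing waves of Section 4.3.
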